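# Exact Noise Conditions for Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which noise sequences an averaged stochastic approximation algorithm tolerates. Wang, Chong and Kulkarni answered this question for linear problems in which the averaging sequence equals the step size. We remove both restrictions. For linear problems, we characterize the pairs of step size and averaging sequences that admit a necessary and sufficient noise condition independent of the operator, and we give that condition. Polyak–Ruppert averaging is such a pair. For classes of nonlinear problems with growth of order $p\in[0,1]$, we give necessary and sufficient noise conditions without any smoothness assumption on either sequence. For independent identically distributed noise, step size $n^{-\alpha}$ and arithmetic averaging, these conditions hold almost surely if and only if the noise has mean zero and a finite moment of order $(2-p)/(1+\alpha(1-p))$.

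**Keywords:** stochastic approximation, Polyak–Ruppert averaging, sample-path analysis, necessary and sufficient noise conditions, heavy tails.

## 1. Introduction

Since the work of Ruppert [R] and of Polyak and Juditsky [PJ], it has been common to average the output of a stochastic approximation algorithm. To find a zero $x^*$ of a function $f$, one computes

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n,\qquad \bar x_n=(1-c_n)\bar x_{n-1}+c_nx_n, \tag{1}$$

where $\{e_n\}$ is the noise, $\{a_n\}$ the step size, and $\{c_n\}$ the averaging sequence. The Polyak–Ruppert choice is $a_n=n^{-\alpha}$, $c_n=1/n$. The average may converge even when the iterates do not, and we ask for which noise sequences it converges.

For the iterates themselves, necessary and sufficient noise conditions are known; see [KH, WCK1], and [CWK, KS] for rates. For the average, sample-path analyses appear in [S, SW]. The closest result to ours is Theorem 5 of Wang, Chong and Kulkarni [WCK2]. It assumes that $f$ is linear, that $c_n=a_n$, and that $a_{n+1}/a_n$ and its reciprocal have bounded variation. It states that $\bar x_n\to x^*$ exactly when the twice-averaged noise tends to zero. For $c_n\ne a_n$, those authors give only a sufficient condition and remark on the difficulty of obtaining a tight one. They do not treat nonlinear averaged algorithms. Recent work on noise of infinite variance, such as [W, FHL, NNNM], is probabilistic and starts from moment assumptions. We know of no exact sample-path condition for general $c_n$, or for nonlinear averaged algorithms.

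We settle both cases. Let $z_{n+1}=(1-a_n)z_n+a_ne_n$, with $z_1=0$.

- For linear problems, the condition is that the $c$-weighted average of $z_n$ tends to zero, provided the pair $(a,c)$ satisfies an explicit compatibility condition. For every other pair, no noise condition independent of the operator exists (Theorem 2).
- For nonlinear problems with linear growth, we find the exact condition for every pair $(a,c)$. In the Polyak–Ruppert case it is $\frac1n\sum_{k\le n}\|z_k\|\to0$ (Theorem 3).
- For nonlinear problems with sublinear growth, including bounded $f$, we again find the exact condition for every pair. It limits the oscillation of the partial sums of $a_ne_n$ on all scales (Theorem 4).

As in [KH, WCK1], necessity in the nonlinear case refers to convergence for all functions in the class.

Section 2 collects basic facts about weighted averages and linear recursions. Section 3 introduces compatibility and the oscillation condition. Sections 4.1–4.3 prove the three results above, and Section 4.4 derives the exact moment condition for independent noise (Theorem 5). Section 5 concludes.

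## 2. Weighted Averaging and Linear Recursions

Let $\mathbb H\neq\{0\}$ be a real Hilbert space, and fix a unit vector $v\in\mathbb H$. Throughout we assume

$$0<a_n\le1,\qquad 0<c_n\le1,\qquad a_n\to0,\qquad \sum_n a_n=\sum_n c_n=\infty. \tag{2}$$

Put $t_n=\sum_{k<n}a_k$ and $\rho_n=a_n/c_n$. We write $x$ for a sequence $\{x_n\}_{n\ge1}$ and $\|x\|$ for $\{\|x_n\|\}$, and set $\operatorname{Var}(x)=\sum_n\|x_{n+1}-x_n\|$. Scalars are identified with multiples of the identity operator.

**Definition 1.** The *weighted average* $y=\mathcal A_cx$ is given by $y_0=0$ and $y_n=(1-c_n)y_{n-1}+c_nx_n$. We call $x$ *$c$-null* if $\mathcal A_cx\to0$. A *window* is a nonempty interval $I$ of positive integers with $\sum_{j\in I}c_j\le1$.

The operator $\mathcal A_c$ has nonnegative coefficients, and by (2) it preserves limits. The choice $c_n\equiv1$ corresponds to no averaging.

The next lemma is a version of the equivalence between the Kushner–Clark condition and convergence of the weighted average [KC, WCK1, WCK2]. We prove it because $c_n$ need not tend to zero.

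**Lemma 1.** *A sequence $x$ is $c$-null if and only if $\sum_{j\in I}c_jx_j\to0$ as $\min I\to\infty$, where $I$ ranges over windows.*

*Proof.* Let $y=\mathcal A_cx$.

($\Longrightarrow$) Sum the identity $c_jx_j=y_j-y_{j-1}+c_jy_{j-1}$ over $I$.

($\Longleftarrow$) Partition the positive integers into successive windows $I_1,I_2,\dots$, each as long as possible. If $m=\min I_l$ and $n\in I_l$, then

$$y_n=y_{m-1}\prod_{i=m}^n(1-c_i)+\sum_{j=m}^nc_jx_j\prod_{i=j+1}^n(1-c_i).$$

The last sum is a convex combination of the sums $\sum_{j=k}^nc_jx_j$, $m\le k\le n$. Its norm is therefore at most some $\delta_l$, where $\delta_l\to0$. The $c_j$ sum to more than $1$ over two successive windows. Hence $Y_l=\|y_{\max I_l}\|$ satisfies $Y_{l+1}\le\exp(-1)Y_{l-1}+\delta_l+\delta_{l+1}$. Thus $Y_l\to0$, and then $y_n\to0$. □

Call a bounded linear operator $A$ *stable* if its spectrum lies in the open right half-plane. Define

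$$(\mathcal Dx)_n=\frac{x_{n+1}-x_n}{a_n},\qquad \Phi_A(j,k)=\prod_{i=k}^{j-1}(1-a_iA),\qquad (\mathcal R_Au)_n=\sum_{k<n}a_k\Phi_A(n,k+1)u_k.$$

Then $\mathcal R_Au$ is the solution of $\mathcal Dx+Ax=u$ with $x_1=0$. With the shift $\Theta x=(0,x_1,x_2,\dots)$, the sequence $z$ of the introduction is

$$z=\mathcal R_1e=\Theta\mathcal A_ae.$$

We will use the following bound, valid for $b_i\in[0,1]$:

$$\sum_{k\le l}b_k\exp\Big(-\sum_{i=k+1}^lb_i\Big)\le2. \tag{3}$$

It follows from $b\le2(1-\exp(-b))$ by telescoping. The next lemma is standard.

**Lemma 2.** *If $A$ is stable, there are $M\ge1$ and $\kappa\in(0,1]$ such that $A-\kappa$ is stable and*

$$\|\Phi_A(j,k)\|\le M\exp(-\kappa(t_j-t_k))\qquad(j\ge k). \tag{4}$$

*Consequently, $u\to0$ implies $\mathcal R_Au\to0$. Also, for any $u$, every solution of $\mathcal Dx+Ax=u$ satisfies $x-\mathcal R_Au\to0$.*

*Proof.* For small $h>0$, the spectral radius of $1-hA$ is less than $1$. So in an equivalent norm, $\|1-hA\|\le1-\kappa h$ for all small $\kappa>0$. By convexity, $\|1-a_iA\|\le1-\kappa a_i$ in that norm whenever $a_i\le h$. This excludes only finitely many $i$, which proves (4). The other assertions follow from (3) and (4). □

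## 3. Conditions on Averaging Sequences and Noise

### 3.1. Compatibility

For $\mu\in(0,1)$ and a window $I$, define

$$g_k=\sum_{j\in I,\ j>k}c_j\prod_{i=k+1}^{j-1}(1-\mu a_i),\qquad P_k=\rho_kg_k\qquad(k\ge1). \tag{5}$$

Note that $g_{k-1}=c_k\mathbf 1_I(k)+(1-\mu a_k)g_k$ for $k\ge2$.

**Definition 2.** The pair $(a,c)$ is *compatible* if, for each $\mu\in(0,1)$, $\operatorname{Var}(P)$ is bounded over all windows $I$.

This condition involves only real scalars. Nevertheless it controls every stable operator, including non-normal operators and those with complex spectrum.

**Theorem 1.** *The following are equivalent:*

1. *$(a,c)$ is compatible;*
2. *for every stable $A$, $\mathcal R_A$ maps $c$-null sequences to $c$-null sequences;*
3. *for every $\mu\in(0,1)$, $\mathcal R_\mu$ maps real $c$-null sequences to $c$-null sequences.*

*Proof.* We use the Silverman–Toeplitz method [H]. For a window $I=[m,n]$, put

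$$G_k=\sum_{j\in I,\ j>k}c_j\Phi_A(j,k+1),\qquad Q_k=\rho_kG_k.$$

Let $x$ be $c$-null and $y=\mathcal A_cx$. Since $c_kx_k=y_k-y_{k-1}+c_ky_{k-1}$, summation by parts gives

$$\sum_{j\in I}c_j(\mathcal R_Ax)_j=\sum_kQ_kc_kx_k=\sum_k(Q_k-Q_{k+1})y_k+\sum_{j\in I}c_j(\mathcal R_A\Theta y)_j. \tag{6}$$

By Lemma 2, the last sum tends to zero as $m\to\infty$, and so does $Q_k$ for each fixed $k$.

($1\Longrightarrow2$) By (6) and Lemma 1, it suffices to bound $\operatorname{Var}(Q)$ uniformly in $I$. Take $M,\kappa$ from Lemma 2. Use (5) with $\mu=\kappa/4$, and let $V=\sup_I\operatorname{Var}(P)$. Since $P_k=0$ for $k\ge n$, we have $0\le P_k\le V$. Set

$$B=A-\mu,\qquad U_i=\frac{1-a_iA}{1-\mu a_i}=1-\frac{a_i}{1-\mu a_i}B.$$

The operator $B$ is stable. Since $1-\mu a_i\ge\exp(-\kappa a_i/2)$, we have

$$\|U_{k+1}\cdots U_l\|\le M\exp\Big(-\frac\kappa2\sum_{i=k+1}^la_i\Big). \tag{7}$$

Let $H_k=G_k/g_k$ for $k<n$, and $H_k=1$ for $k\ge n$. Then $H_{n-1}=1$ and $Q_k=P_kH_k$. Each $H_k$ is a convex combination of products as in (7), so $\|H_k\|\le M$. Hence $\operatorname{Var}(Q)\le MV+V\operatorname{Var}(H)$, and it remains to bound $\operatorname{Var}(H)$.

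For $2\le k<m$, we have

$$H_{k-1}-H_k=(U_k-1)U_{k+1}\cdots U_{m-1}H_{m-1}.$$

By (3) and (7), the sum of the norms of these terms is bounded independently of $I$.

For $\max(m,2)\le k<n$, put $\theta_k=c_k/g_{k-1}\in(0,1)$ and $W_k=(1-\theta_k)U_k$. The recursions for $G$ and $g$ give

$$H_{k-1}=\theta_k+W_kH_k,\qquad 1-W_k=\theta_k(1+P_kB).$$

Thus $F_k=(1+P_kB)^{-1}$ satisfies $F_k=\theta_k+W_kF_k$, and so $H_{k-1}-F_k=W_k(H_k-F_k)$. Starting from $H_{n-1}=F_n=1$, backward induction yields

$$H_k-F_k=\sum_{l=k}^{n-1}W_{k+1}\cdots W_l\,(F_{l+1}-F_l).$$

Also $H_{k-1}-H_k=-\theta_k(1+P_kB)(H_k-F_k)$, and $\|W_{k+1}\cdots W_l\|\le M\exp(-\sum_{i=k+1}^l\theta_i)$. By (3),

$$\sum_{k=\max(m,2)}^{n-1}\|H_{k-1}-H_k\|\le2M(1+V\|B\|)\operatorname{Var}(F).$$

Since $B$ is stable, $\tau\mapsto(1+\tau B)^{-1}$ is Lipschitz on $[0,V]$. Therefore $\operatorname{Var}(F)$ is at most a constant times $V$, which gives the required bound.

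($2\Longrightarrow3$) Take $A=\mu$ and sequences of multiples of $v$.

($3\Longrightarrow1$) For $A=\mu$ we have $Q=P$. Every real sequence $y\to0$ equals $\mathcal A_cx$ for some $x$. By (6) and Lemma 1, $\sum_k(P_k-P_{k+1})y_k\to0$ as $\min I\to\infty$. Only finitely many windows start before a given index. These functionals of $y$ are therefore pointwise bounded on the Banach space of real sequences tending to zero. Their norms are the numbers $\operatorname{Var}(P)$, which are bounded by the uniform boundedness principle. □

The following test covers the usual choices of $a$ and $c$.

**Proposition 1.** *The pair $(a,c)$ is compatible if there is a constant $C_0$ such that*

$$\sum_{k=m+1}^n|\rho_k-\rho_{k-1}|\le C_0(1+t_n-t_m)\qquad(m<n). \tag{8}$$

*Proof.* For $k\ge2$, let $\varepsilon_k=(\rho_k-\rho_{k-1})g_{k-1}$. Grouping terms by the integer part of $t_j-t_k$, we obtain

$$\sum_k|\varepsilon_k|\le\sum_{j\in I}c_j\sum_{k=2}^j\exp(-\mu(t_j-t_k))|\rho_k-\rho_{k-1}|\le\frac{3C_0}{1-\exp(-\mu)}.$$

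Put $Z_k=P_k-\mathbf 1_I(k)/\mu$. The recursion for $g$ gives $P_{k-1}-P_k=-\mu a_kZ_k-\varepsilon_k$. Hence

$$|Z_{k-1}|\le(1-\mu a_k)|Z_k|+|\varepsilon_k|+|\mathbf 1_I(k)-\mathbf 1_I(k-1)|/\mu.$$

Since $Z$ has finite support, summing gives $\sum_{k\ge2}\mu a_k|Z_k|\le\sum_k|\varepsilon_k|+2/\mu$. Thus $\operatorname{Var}(P)\le2\sum_k|\varepsilon_k|+2/\mu$. □

**Example 1.** Condition (8) holds whenever $c=a$, however irregular $a$ may be. It also holds for $a_n=n^{-\alpha}$ and $c_n=n^{-\gamma}$ with $0<\alpha\le1$ and $0\le\gamma\le1$, because then $\rho_{n+1}-\rho_n=O(a_n)$.

**Example 2.** Monotonicity of $c_n/a_n$ does not imply compatibility. Let $a_n=1/n$, and build a nondecreasing sequence $\rho\ge4$ in stages. At stage $N$, take $N$ successive blocks of indices, on each of which the $a_j$ sum to a number in $[1,2]$. Keep $\rho$ constant on each block, and double it from one block to the next. Then hold $\rho$ fixed until the terms $c_j=a_j/\rho_j$ have added at least $1$ to their sum. This ensures (2).

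The $N$ blocks together form a window. Take $\mu=1/2$, and let $k$ be the last index of one of the first $N-1$ blocks. The next block alone gives $P_k\ge\exp(-2)/2$, while $P_{k+1}\ge2P_k-a_{k+1}$. So $\operatorname{Var}(P)\to\infty$ as $N\to\infty$.

### 3.2. Oscillation Condition

Fix $0\le p<1$. Let $S_n=\sum_{k<n}a_ke_k$. Define a step function by $S(t)=S_j$ for $t_j\le t<t_{j+1}$, and $S(t)=0$ for $t<0$. For $r>0$ and $x\in\mathbb H$, put $w_r(x)=\|x\|^p\,\mathbf 1\{\|x\|>r\}$.

For $T>0$ and a function $s:\mathbb R\to\mathbb H$ that is constant on the same intervals as $S$, define

$$\omega_n^T(s)=\sup\Big\{r>0:\ \int_{t_n-Tr^{1-p}}^{t_n}w_r(s(t))\,dt>r\Big\},\qquad\sup\emptyset=0. \tag{9}$$

This number is finite and nondecreasing in $T$. For $p=0$ and $s=S-y$, the inequality in (9) has a simple meaning. During the last $Tr$ units of time, $S$ spent more than $r$ units at distance more than $r$ from $y$. Measuring oscillation by occupation time is in the spirit of the John–Strömberg maximal function [St].

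**Lemma 3.** *We have $\omega_n^T(s\pm s')\le4\max\{\omega_n^{4T}(s),\omega_n^{4T}(s')\}$. For a constant function $y$ and $T\ge2$, we have $\omega_n^T(y)=\|y\|$.*

*Proof.* Note that $w_r(x\pm x')\le2w_{r/4}(x)+2w_{r/4}(x')$ and $Tr^{1-p}\le4T(r/4)^{1-p}$. If $r/4$ exceeds the stated maximum, the integral in (9) for $s\pm s'$ is therefore at most $r$. For a constant $y$, the integral is zero if $r\ge\|y\|$, and at least $Tr$ if $r<\|y\|$. □

**Definition 3.** Choose *centers* $y_n\in\mathbb H$ with

$$\omega_n^8(S-y_n)\le\inf_{y\in\mathbb H}\omega_n^8(S-y)+1/n.$$

The noise satisfies the *oscillation condition* $\mathrm{OC}_p$ if $\{S_n-y_n\}$ is $c$-null and $\{\omega_n^T(S-y_n)\}$ is $c$-null for every $T>0$.

The next lemma shows that the choice of centers does not matter.

**Lemma 4.** *$\mathrm{OC}_p$ holds if and only if, for all $T,\eta>0$, there is a sequence $y'$ such that $\{S_n-y_n'\}$ is $c$-null and $\limsup\mathcal A_c\{\omega_n^T(S-y_n')\}\le\eta$.*

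*Proof.* ($\Longrightarrow$) Take $y'=y$.

($\Longleftarrow$) Let $T\ge2$. Take $y'$ for the parameters $4T$ and $\eta$, and put $\omega_n'=\omega_n^{4T}(S-y_n')+1/n$. Both $\omega_n^8(S-y_n')$ and $\omega_n^8(S-y_n)$ are at most $\omega_n'$. Lemma 3 gives first $\|y_n-y_n'\|\le4\omega_n'$, and then $\omega_n^T(S-y_n)\le16\omega_n'$. Apply $\mathcal A_c$ and let $\eta\to0$. □

## 4. Averaged Stochastic Approximation

We now consider (1), with $\bar x=\mathcal A_cx$. Since $\mathcal A_c$ preserves limits, we may translate the iterates and assume $x^*=0$ in the proofs.

### 4.1. Linear Problems

**Theorem 2.** *Let $(a,c)$ be compatible, and let $f(x)=Ax-b$ with $A$ stable. For any initial point, the following are equivalent:*

1. *$\bar x_n\to A^{-1}b$;*
2. *$\mathcal A_c\Theta\mathcal A_ae\to0$, that is, $z$ is $c$-null;*
3. *$e=u+\mathcal Ds$ for some $c$-null sequences $u$ and $s$.*

*If $(a,c)$ is not compatible, there are a noise sequence and a number $\mu\in(0,1)$ such that $\bar x_n\to0$ for $f(x)=x$ but not for $f(x)=\mu x$.*

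*Proof.* ($1\Longrightarrow3$) Take $u=Ax$ and $s=x$.

($3\Longrightarrow1$) The sequence $d=x-s$ solves $\mathcal Dd+Ad=u-As$. The right side is $c$-null, so $d$ is $c$-null by Theorem 1 and Lemma 2. Hence $x=d+s$ is $c$-null.

($2\Longleftrightarrow3$) This is the equivalence just proved, with $A=1$ and $x_1=0$.

Suppose now that $(a,c)$ is not compatible. Theorem 1 provides $\mu\in(0,1)$ and a $c$-null sequence $s$ in $\mathbb H$ such that $\mathcal R_\mu s$ is not $c$-null. Let $e=\mathcal Ds+s$. For $f(x)=x$, the sequence $s$ solves the recursion. For $f(x)=\mu x$, a solution is $s+(1-\mu)\mathcal R_\mu s$, which is not $c$-null. By Lemma 2, the initial point affects neither conclusion. □

Theorem 2 contains Theorem 5 of [WCK2]. That theorem allows estimates $b_n$ of $b$ with $\mathcal A_a\{b_n-b\}\to0$. Adding $b_n-b$ to the noise changes $z$ only by a sequence tending to zero. For $c=a$ we need no bounded variation hypothesis. When the hypotheses of [WCK2] do hold, Theorem 1 and Lemmas 4 and 5 of that paper remove the shift $\Theta$ from condition 2.

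Corollary 1 of [WCK2] states that $\mathcal A_a^2e\to0$ is sufficient when $a_{n+1}/a_n$ and $c_n/a_n$ have bounded variation. Example 2 has both properties. So under those hypotheses alone, no necessary and sufficient noise condition can be independent of $A$.

### 4.2. Nonlinear Problems with Linear Growth

**Definition 4.** For $0\le p\le1$, let $\mathcal F_p$ consist of the functions $f:\mathbb H\to\mathbb H$ for which there are $x^*$ and $L$ such that

- $\|f(x)\|\le L(1+\|x-x^*\|^p)$ for all $x$;
- for each $\delta>0$, there is $h_\delta>0$ with $\langle f(x),x-x^*\rangle\ge h_\delta\|x-x^*\|^{1+p}$ whenever $\|x-x^*\|\ge\delta$.

Let $\mathcal N_p$ be the set of noise sequences for which $\bar x_n\to x^*$ for every $f\in\mathcal F_p$ and every $x_1$.

Continuity is not required. The class $\mathcal F_0$ consists of the bounded functions satisfying condition (A) of [WCK2]. The class $\mathcal F_1$ contains all strongly monotone Lipschitz maps.

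The following estimate lets us use the restoring force at $x$ to control another point $d$.

**Lemma 5.** *Let $f\in\mathcal F_p$, $x^*=0$ and $\delta>0$. There are $h\in(0,1]$, $C\ge2$ and $\varepsilon>0$ with the following property. If $x,d\in\mathbb H$ and $\sigma\ge0$ satisfy $\|d\|>2\delta$ and $\|d-x\|\le\sigma+\varepsilon\|f(x)\|$, then*

$$-\frac{\langle f(x),d\rangle}{\|d\|}\le-h\|d\|^p+C\sigma^p\,\mathbf 1\{C\sigma>\|d\|\}.$$

*Proof.* Put $X=\max(\|x\|,\delta)$. There is $L'\ge1$, independent of $x$, with $\|f(x)\|\le L'\min(X^p,X)$. Set

$$\lambda=\min\Big(\frac12,\frac{h_\delta}{4L'}\Big),\qquad\varepsilon=\frac\lambda{L'},\qquad h=\min\Big(1,\frac{h_\delta}8\Big),\qquad C=\frac{L'+2}\lambda.$$

Then $\|d-x\|\le\sigma+\lambda X$.

If $\sigma\le\lambda X$, then $2\delta<\|d\|\le2X$, so $X=\|x\|$. Hence

$$\langle f(x),d\rangle\ge(h_\delta-2\lambda L')X^{1+p}\ge h\|d\|^{1+p}.$$

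If $\sigma>\lambda X$, then $\|d\|<2\sigma/\lambda\le C\sigma$, and $\|f(x)\|+h\|d\|^p\le(L'+2)\sigma^p/\lambda=C\sigma^p$. □

**Theorem 3.** *For every pair $(a,c)$ satisfying (2), the following are equivalent:*

1. *$e\in\mathcal N_1$;*
2. *$z$ is $c$-null, and $\mathcal R_\mu\|z\|$ is $c$-null for every $\mu\in(0,1)$.*

*If (8) holds and $\inf_n\rho_n>0$, they are also equivalent to*

3. *$\mathcal A_c\|z\|\to0$.*

*Proof.* ($1\Longrightarrow2$) Start all recursions at zero. The functions $f(x)=x$ and $f(x)=\mu x$ show that $z$ and $\mathcal R_\mu e$ are $c$-null. Now take $f(x)=\mu x-\frac\mu2\|x\|v$, which belongs to $\mathcal F_1$. Its iterates satisfy

$$x=\mathcal R_\mu e+\tfrac\mu2(\mathcal R_\mu\|x\|)\,v.$$

Since $x$ is $c$-null, so is $\mathcal R_\mu\|x\|$. Moreover, $z=x+\mathcal R_1\{f(x_n)-x_n\}$, which gives $\|z\|\le\|x\|+\mathcal R_1\|x\|$. The operators $\mathcal R_\mu$ and $\mathcal R_1$ have nonnegative coefficients, and $(1-\mu)\mathcal R_\mu\mathcal R_1=\mathcal R_\mu-\mathcal R_1$. Therefore

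$$0\le\mathcal R_\mu\|z\|\le\frac{2-\mu}{1-\mu}\,\mathcal R_\mu\|x\|.$$

($2\Longrightarrow1$) Fix $f\in\mathcal F_1$ and $\delta>0$, and take the constants of Lemma 5. Let $d(t)$ be the linear interpolation of the values $d(t_j)=x_j-z_j$. On $(t_j,t_{j+1})$ we have

$$d'(t)=z_j-f(x_j),\qquad d(t)-x_j=-(1-(t-t_j))z_j-(t-t_j)f(x_j).$$

Once $a_j\le\varepsilon$, Lemma 5 applies with $\sigma=\|z_j\|$. So $\psi=(\|d\|-2\delta)_+$ satisfies $\psi'\le-h\psi+(C+1)\|z_j\|$ almost everywhere on this interval. Integrating, and using $\exp(-ha_i)\le1-ha_i/2$, we get

$$\|x_n-z_n\|\le2\delta+o(1)+(C+1)(\mathcal R_{h/2}\|z\|)_n.$$

Thus $\limsup\|\bar x_n\|\le2\delta$, and $\delta$ is arbitrary.

($3\Longrightarrow2$) Apply Proposition 1 and Theorem 1.

($2\Longrightarrow3$) For each index $k$, let $k'$ be the first index with $\sum_{j=k+1}^{k'}a_j\ge1$. For $k<j\le k'$, we have $\Phi_{1/2}(j,k+1)\ge1/2$. We also have $\rho_j\le\rho_k+3C_0\le C_1\rho_k$, where $C_1=1+3C_0/\inf\rho$. For a window $[m,n]$, it follows that

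$$\sum_{j=m}^{n'}c_j(\mathcal R_{1/2}\|z\|)_j\ge\sum_{k=m}^na_k\|z_k\|\sum_{j=k+1}^{k'}\frac{a_j}{2\rho_j}\ge\frac1{2C_1}\sum_{k=m}^nc_k\|z_k\|.$$

The $c_j$ sum to at most $1+2/\inf\rho$ over $[m,n']$. This interval is therefore a union of a bounded number of disjoint windows. By Lemma 1 the left side tends to zero, and by Lemma 1 again $\|z\|$ is $c$-null. □

**Example 3.** Take $a_n=c_n=1/n$ and $e_n=(-1)^{n+1}(2n-1)v$, the example used in [WCK2]. Then $z_n=(-1)^nv$ for $n\ge2$. The average converges for every stable linear problem, but $e\notin\mathcal N_1$.

### 4.3. Nonlinear Problems with Sublinear Growth

When $p<1$, a displacement of size $r$ takes time of order $r^{1-p}$ to disappear. This is why the length of the interval in (9) depends on $r$.

**Theorem 4.** *Let $0\le p<1$. For every pair $(a,c)$ satisfying (2), $e\in\mathcal N_p$ if and only if $e$ satisfies $\mathrm{OC}_p$.*

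*Proof.* ($\Longleftarrow$) Fix $f\in\mathcal F_p$, $x_1$ and $\delta>0$. With the constants of Lemma 5, set

$$\Lambda=\frac4{h(2^{1-p}-1)},\qquad T=8C\Lambda+2.$$

We show that, for all sufficiently large $n$,

$$\|x_n-(S_n-y)\|\le\max\{4\delta,\ 2C\omega_n^T(S-y)\}\qquad\text{for every }y\in\mathbb H. \tag{10}$$

Taking $y=y_n$ and averaging then gives $\limsup\|\bar x_n\|\le4\delta$, which proves sufficiency.

Choose $N$ with $a_j\le\varepsilon$ for $j\ge N$. The sequence $\zeta_j=S_j-x_j$ satisfies $\zeta_{j+1}=\zeta_j+a_jf(x_j)$. Interpolate the values $\zeta(t_j)=\zeta_j$ linearly for $t\ge t_N$, and put $\zeta(t)=\zeta_N$ for $t\le t_N$. Let $n>N$ be so large that

$$t_n\ge2t_N,\qquad t_n\ge2\Lambda(8\|\zeta_N\|)^{1-p}. \tag{11}$$

Fix $y$, and write $d(t)=y-\zeta(t)$ and $s(t)=S(t)-y$. The left side of (10) is $\|d(t_n)\|$. On $(t_j,t_{j+1})$, for $j\ge N$, we have

$$d'(t)=-f(x_j),\qquad d(t)-x_j=-s(t)-(t-t_j)f(x_j).$$

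Let $R$ exceed the right side of (10). Put $r=R/(2C)$ and $\tau(R)=t_n-\Lambda R^{1-p}$. By Lemma 5, for almost every $t>t_N$ with $\|d(t)\|>R/2$,

$$\frac{\mathrm d}{\mathrm dt}\|d(t)\|\le-\frac h2R^p+Cw_r(s(t)). \tag{12}$$

Since $r>\omega_n^T(s)$ and $\Lambda(2R)^{1-p}\le4C\Lambda r^{1-p}$, we also have

$$C\int_{\tau(2R)}^{t_n}w_r(s(t))\,dt\le Cr=R/2. \tag{13}$$

*We claim that if $\|d\|\le2R$ on $[\tau(2R),t_n]$, then $\|d\|\le R$ on $[\tau(R),t_n]$.* Recall that $d$ is constant before $t_N$. By (12) and (13), it is therefore enough to find one time in $[\tau(2R),\tau(R)]$ at which $\|d\|\le R/2$.

Suppose first that $\tau(2R)\ge t_N$. If there were no such time, integrating (12) would give

$$\|d(\tau(R))\|\le2R-\tfrac h2\Lambda(2^{1-p}-1)R+R/2=R/2,$$

a contradiction.

Suppose instead that $\tau(2R)<t_N$. By (11), $\Lambda(2R)^{1-p}>t_n/2$. This gives $\|\zeta_N\|\le R/4$ and $Tr^{1-p}\ge t_n+2r^{1-p}$. The interval in (9) thus contains negative times of total length at least $2r^{1-p}$, and $s=-y$ at those times. The integral in (9) is at most $r$, so $\|y\|\le r\le R/4$. Hence $\|d(\tau(2R))\|=\|y-\zeta_N\|\le R/2$. This proves the claim.

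The function $d$ is bounded on $(-\infty,t_n]$. We may therefore apply the claim successively with $2^iR,2^{i-1}R,\dots,R$, for a large $i$. This yields $\|d(t_n)\|\le R$, and (10) follows.

($\Longrightarrow$) We construct two problems whose iterates separate in the direction $v$ whenever the noise oscillates. Fix $T>0$ and $\eta\in(0,1]$, and set

$$\beta=\frac1{4(T+2)},\qquad\gamma=\frac\eta{256(T+1)},\qquad K=\frac{320}\beta,\qquad\varphi(t)=\min(t^p,\eta^{p-1}t).$$

Write $\hat x=x/\|x\|$, with $\hat0=0$, and define

$$f_\pm(x)=\beta\varphi(\|x\|)\big[(\gamma+\langle\pm v,\hat x\rangle_+)\hat x\mp v\big].$$

These functions are Lipschitz. They satisfy $\|f_\pm(x)\|\le2\beta\varphi(\|x\|)$ and $\langle f_\pm(x),x\rangle\ge\beta\gamma\varphi(\|x\|)\|x\|$, so they belong to $\mathcal F_p$. Let $x^\pm$ be their iterates started at zero, and put

$$\Delta_j=\langle x_j^+-x_j^-,v\rangle,\qquad\Gamma_j=\max(\Delta_j,\eta),\qquad X_j=\max(\|x_j^+\|,\|x_j^-\|).$$

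By assumption, $x^+$, $x^-$ and $\Delta$ are $c$-null. The noise cancels in $\Delta$, leaving

$$(\mathcal D\Delta)_j=\beta\sum_\pm\varphi(\|x_j^\pm\|)\big[1-\langle\pm v,\hat x_j^\pm\rangle_+^2-\gamma\langle\pm v,\hat x_j^\pm\rangle\big].$$

The terms containing $\gamma$ total at least $-2\beta\gamma X_j^p$. The remaining contribution of each sign is nonnegative. We claim that

$$(\mathcal D\Delta)_j\ge\tfrac\beta8X_j^p\quad\text{if }X_j\ge4\Gamma_j,\qquad\qquad(\mathcal D\Delta)_j\ge-8\beta\gamma\Gamma_j^p\quad\text{for all }j. \tag{14}$$

For the first bound, assume by symmetry that $X_j=\|x_j^+\|$. If $\langle x_j^+,v\rangle\le X_j/2$, the remaining contribution of $x_j^+$ is at least $\frac34\beta X_j^p$. Otherwise $\langle x_j^-,v\rangle>X_j/4\ge\eta$, and that of $x_j^-$ is at least $\frac14\beta X_j^p$. Since $2\gamma\le1/8$, the first bound follows. The second follows from the first if $X_j\ge4\Gamma_j$, and from the estimate of the $\gamma$ terms otherwise.

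Next, $\Delta_j\ge-9\eta$ for all $j$. Indeed, $\Delta_1=0$, and $\Delta$ can decrease at step $j$ only if $X_j<4\Gamma_j$. The decrease is at most $8\beta\gamma\Gamma_j^p\le\Gamma_j$. If $\Delta_j\ge\eta$, this leaves $\Delta_{j+1}\ge0$. If $\Delta_j<\eta$, then $\Delta_j\ge-2X_j>-8\eta$, so $\Delta_{j+1}\ge-9\eta$.

We now prove that, for all large $n$,

$$\omega_n^T(S-y_n')\le K\Gamma_n,\qquad\text{where }y_n'=S_n-x_n^+. \tag{15}$$

Choose $N$ with $a_j\le\eta$ for $j\ge N$, and let $t_n\ge t_N+T$. Let $r\ge K\Gamma_n$. Let $k$ be the largest index with $t_k\le t_n-Tr^{1-p}$, or $k=1$ if there is none. In both cases $t_n-t_{k+1}<Tr^{1-p}$. If $k\ge N$, then $a_k\le\eta\le r^{1-p}$. If $k<N$, then $r>1$, and again $a_k\le r^{1-p}$. Thus

$$t_n-t_k\le(T+1)r^{1-p}.$$

Let $\Gamma^*=\max_{k\le j\le n}\Gamma_j$. The second bound in (14) gives

$$\Gamma^*\le\Gamma_n+\tfrac\beta{32}r^{1-p}(\Gamma^*)^p\le\tfrac r{32}+\tfrac1{32}(r+\Gamma^*),$$

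so $\Gamma^*\le r/8$. The first bound in (14) therefore applies whenever $k\le j<n$ and $X_j>r/2$. Put

$$J=\sum_{j=k}^{n-1}a_jX_j^p\,\mathbf 1\{X_j>r/2\}.$$

Summing (14) with weights $a_j$, we find

$$\tfrac\beta8J\le\Delta_n-\Delta_k+\tfrac\beta{32}r\le10\Gamma_n+\tfrac\beta{32}r\le\tfrac\beta{16}r.$$

Hence $J\le r/2$. Since $y_{j+1}'-y_j'=a_jf_+(x_j^+)$, it follows that

$$\|y_j'-y_n'\|\le2\beta\big(J+(T+1)r\big)\le r/2\qquad(k\le j\le n).$$

Now $S_j-y_n'=x_j^++(y_j'-y_n')$, so $w_r(S_j-y_n')\le2X_j^p\,\mathbf 1\{X_j>r/2\}$. Negative times occur in (9) only if $k=1$. They contribute nothing, because there $S(t)-y_n'=y_1'-y_n'$. The integral in (9) is thus at most $2J\le r$, which proves (15).

Finally, $\Gamma_n\le\Delta_n+10\eta$, and $\Delta$ is $c$-null. Hence

$$\limsup\mathcal A_c\{\omega_n^T(S-y_n')\}\le10K\eta.$$

The sequence $S_n-y_n'=x_n^+$ is $c$-null, and $K$ does not depend on $\eta$. Lemma 4 gives $\mathrm{OC}_p$. □

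**Corollary 1.** *For $0\le p\le1$, the set $\mathcal N_p$ is a vector space containing all sequences that tend to zero. There is a countable family of Lipschitz functions in $\mathcal F_p$, with $x^*=0$, such that $e\in\mathcal N_p$ whenever $\bar x_n\to0$ for each of them with $x_1=0$.*

*Proof.* For $p=1$, the first assertion follows from condition 2 of Theorem 3 and Lemma 2.

Let $p<1$. By Theorem 4 and Lemmas 3 and 4, $\mathcal N_p$ is closed under sums. It is closed under scalar multiples because, for $\lambda\ne0$, the function $\lambda^{-1}f(\lambda\,\cdot)$ belongs to $\mathcal F_p$ whenever $f$ does. If $e\to0$, there are $\varepsilon_n\to0$ with $\|S(t)-S_n\|\le\varepsilon_n(1+t_n-t)$ for all $t<t_n$. Then $\omega_n^T(S-S_n)\to0$, so Lemma 4 applies with $y_n'=S_n$.

For the second assertion, the necessity proofs require only rational $\mu$ in Theorem 3, and only integer values of $T$ and $1/\eta$ in Theorem 4. □

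**Example 4.** Let $a_n=n^{-3/4}$ and $c_n=1/n$. Define the noise by $S_{i^2}=iv$ and $S_{i^2+1}=-iv$ for $i\ge2$, with $S_n=0$ otherwise. The sequence $S$ is $c$-null. The time in $[t,t_n]$ during which $S\ne0$ is at most $\varepsilon_n(1+t_n-t)$, with $\varepsilon_n\to0$. So for $p=0$ we have $\omega_n^T(S)\to0$, and $e\in\mathcal N_0$.

On the other hand, $\sum_na_nS_n$ converges, so $z-S=-\mathcal R_1S\to0$. Therefore $\mathcal A_c\|z\|\to1$, and $e\notin\mathcal N_1$. The next theorem shows that $\mathcal N_1\not\subset\mathcal N_0$ as well.

### 4.4. Independent Noise

**Theorem 5.** *Let $\mathbb H$ be separable, $0\le p\le1$ and $0<\alpha\le1$. Let $a_n=n^{-\alpha}$ and $c_n=1/n$, and let the $e_n$ be independent and identically distributed. Then $e\in\mathcal N_p$ almost surely if and only if*

$$\mathsf E\|e_1\|^q<\infty\quad\text{and}\quad\mathsf Ee_1=0,\qquad\text{where }q=\frac{2-p}{1+\alpha(1-p)}.$$

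*Proof.* Note that $q\ge1$, and that $\mathcal N_p$ is measurable by Corollary 1. Here $C$ denotes constants independent of $n$.

($\Longleftarrow$) First let $p<1$, and put $\nu=2-p$, so that $\nu/q>1$. We use the classical truncation

$$\xi_n=e_n\mathbf 1\{\|e_n\|^q\le n\}-\mathsf E\big[e_n\mathbf 1\{\|e_n\|^q\le n\}\big].$$

By the Borel–Cantelli lemma and dominated convergence, $e_n-\xi_n\to0$ almost surely. Interchanging sum and expectation gives

$$\sum_nn^{-\nu/q}(1+\mathsf E\|\xi_n\|^\nu)\le C(1+\mathsf E\|e_1\|^q)<\infty. \tag{16}$$

By Corollary 1, it suffices to prove that $\bar x_n\to0$ almost surely for the noise $\xi$, for each fixed Lipschitz $f\in\mathcal F_p$ with $x^*=x_1=0$.

As in [FHL, NNNM], we use a power of the norm as a Lyapunov function. For $1<\nu\le2$,

$$\|x+u\|^\nu\le\|x\|^\nu+\nu\|x\|^{\nu-2}\langle x,u\rangle+2^{2-\nu}\|u\|^\nu,$$

where the middle term is zero at $x=0$; see [FHL, (3)]. This inequality involves only two vectors, so it holds in $\mathbb H$.

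Fix $\delta\in(0,1)$. Put $V_n=\mathsf E\|x_n\|^\nu$ and $\pi_n=\mathsf E[\|x_n\|\mathbf 1\{\|x_n\|\ge\delta\}]$. These are finite because each $\xi_n$ is bounded. Since $p\nu\le1$, we have $\|f(x)\|^\nu\le C(1+\|x\|)$. Also $\langle f(x),x\rangle\ge0$ everywhere. Hence

$$V_{n+1}\le V_n-h_\delta a_n\pi_n+Ca_n^\nu(1+\pi_n+\mathsf E\|\xi_n\|^\nu).$$

For large $n$, $Ca_n^\nu\le h_\delta a_n/2$. Multiply by the nonincreasing factor $n^{\alpha-1}$ and sum. Since $n^{\alpha-1}a_n^\nu=n^{-\nu/q}$, (16) gives $\sum_n\pi_n/n<\infty$. Kronecker's lemma now yields $\limsup\frac1n\sum_{k\le n}\|x_k\|\le\delta$ almost surely. Let $\delta\to0$ along a sequence.

Now let $p=1$, so that $q=1$. Given $\eta>0$, truncate at a fixed level to write $e=e'+e''$. Here both parts are independent identically distributed sequences, $e'_n$ is bounded and centered, and $\mathsf E\|e_n''\|\le\eta$. The numbers $V_n=\mathsf E\|(\mathcal R_1e')_n\|^2$ satisfy $V_{n+1}\le(1-a_n)V_n+Ca_n^2$. As above, $\sum_nV_n/n<\infty$, and hence $\mathcal A_c\|\mathcal R_1e'\|\to0$ almost surely. Moreover,

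$$\|\mathcal R_1e''\|\le\eta+\mathcal R_1\{\|e_n''\|-\mathsf E\|e_n''\|\}.$$

The last sequence is almost surely $c$-null, by the strong law of large numbers, Example 1 and Theorem 1. Letting $\eta\to0$ gives $\mathcal A_c\|z\|\to0$ almost surely, and Theorem 3 applies.

($\Longrightarrow$) Suppose that $e\in\mathcal N_p$ almost surely but $\mathsf E\|e_1\|^q=\infty$. Let $e'$ be an independent copy of $e$. Then $\mathsf E\|e_1-e_1'\|^q=\infty$. By the second Borel–Cantelli lemma, $\|e_n-e_n'\|\ge n^{1/q}$ for infinitely many $n$, almost surely. Among these indices, select greedily an infinite set $\mathcal J$ in which each element is more than twice the preceding one.

Conditionally on the sequence $\|e-e'\|$, the pairs $(e_n,e_n')$ are independent and each is exchangeable. So replacing $e_n$ by $e_n'$ for $n\in\mathcal J$ does not change the law of $e$. Since $\mathcal N_p$ is a vector space, the noise $u_n=(e_n-e_n')\mathbf 1_{\mathcal J}(n)$ belongs to $\mathcal N_p$ almost surely.

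Run (1) with noise $u$ and $f(x)=\min(\|x\|^p,\|x\|)\hat x$. A step $j\notin\mathcal J$ multiplies a nonzero $x_j$ by a factor in $[0,1]$ that is at least $1-a_j\|x_j\|^{p-1}$. For $n\in\mathcal J$, put

$$R=n^{1/q-\alpha}=n^{(1-\alpha)/(2-p)}\ge1.$$

Then $\|x_n\|+\|x_{n+1}\|\ge R$, and there are two cases.

- If $\|x_n\|\ge R/2$, the points $x_j$ with $n/2<j\le n$ lie on one ray and have norm at least $R/2$. Their sum has norm at least $n/4$.
- If $\|x_{n+1}\|\ge R/2$, let $\ell=\lceil n/(8R)\rceil\le n$. The points $x_{n+1},\dots,x_{n+\ell}$ lie on one ray. Since $4(\ell-1)a_nR^{p-1}\le1/2$, induction shows that all have norm at least $R/4$. Their sum has norm at least $n/32$.

As $\mathcal J$ is infinite, this contradicts $\sum_{j\le n}x_j=o(n)$. Therefore $\mathsf E\|e_1\|^q<\infty$.

Let $b=\mathsf Ee_1$. By the sufficiency already proved and Corollary 1, the constant noise $b$ belongs to $\mathcal N_p$. If $b\ne0$, use the function $\|b\|f$ and the initial point $b/\|b\|$. The iterates then stay at that point, a contradiction. □

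Without averaging, convergence requires $a_ne_n\to0$, and hence a finite moment of order $1/\alpha$. Under a quadratic drift condition, Nguyen *et al.* [NNNM] prove almost sure convergence of the iterates when a moment of order greater than $1/\alpha$ is finite; their setting also allows multiplicative noise. For additive independent noise and $\alpha<1$, Theorem 5 shows that averaging strictly lowers the required moment. The exact order is $1$ for $\mathcal F_1$ and $2/(1+\alpha)$ for $\mathcal F_0$.

## 5. Conclusion

We have given exact noise conditions for averaged stochastic approximation with distinct step size and averaging sequences. For linear problems, one condition serves all stable operators precisely when the two sequences are compatible. For the nonlinear classes $\mathcal F_p$, an exact condition exists for every pair satisfying (2). It depends on the growth exponent $p$, and for independent noise this dependence appears as an exact moment threshold.

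The nonlinear conditions are necessary for convergence over a whole class; an individual function may tolerate more noise, as Example 3 shows. We have not considered prescribed rates of convergence, or linear problems in which $A$ is itself observed with noise.
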